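# A logarithmic damping threshold for gossip implementations of contractive alternating algorithms with randomly placed data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Chiuso, Fagnani, Schenato and Zampieri proposed a damped gossip scheme for running alternating algorithms, such as EM, over a network, and left its analysis open. We study it when the local maps are smooth, their average contracts toward a fixed point, and they are placed on the $N$ nodes in random order. Individual maps may be expanding. For the worst placement, the update gain may have to be as small as the spectral gap. For a random placement, we show that the gap is replaced by a local quantity: roughly, the inverse of the time consensus needs to average $\log N$ measurements. On every connected graph of bounded degree with comparable edge weights, a gain of order $1/\log^2N$ per round gives, with high probability, convergence to the exact centralized solution. The time constant is an absolute multiple of that of one average consensus, plus $O(\log^2N)$ rounds. For scalar maps we prove a converse on every graph, in the sense of linear instability, which matches up to constants and a factor $\log\log N$. On $d$-dimensional tori the threshold has order $(\log N)^{-2/d}$. With a short warm-up and a local projection, convergence extends to EM for scalar Gaussian mixtures with known variance and any fixed number of classes.

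## I. INTRODUCTION

Many estimation procedures alternate between a computation at each sensor and an average over all sensors. They have the form

$$x^{(k+1)}=\frac1N\sum_{i=1}^N H_i\big(G(x^{(k)})\big),\tag{1}$$

where $H_i$ depends on the measurement of sensor $i$. For the EM algorithm [3], $H_i$ is the expectation step and $G$ is the maximization step.

In their work on simultaneous estimation and classification, Chiuso, Fagnani, Schenato and Zampieri [1] found that computing these averages by a truncated consensus [2] can make EM oscillate or diverge. They proposed instead to take one consensus step per update, to feed the consensus with the increments of the local terms, and to damp the updates. They gave no convergence proof or rule for the damping. The question is whether each update must wait, in effect, until the previous one has spread over the whole network.

The same mechanism now underlies much of distributed optimization [5]–[8]. When every local cost is convex, step sizes independent of the network are available [8]. This hypothesis fails for EM, because a sensor whose class is ambiguous reacts to a change of the estimate by amplifying it. When only the average is well behaved, the general guarantees we know require a gain bounded by a power of the spectral gap [9], [10]. The input driven consensus of [4], developed for a companion classification problem, uses a vanishing gain. Statistical similarity and random partitions have been exploited when each machine holds many samples [11], [12], but here a sensor holds only one.

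We show that, if the data are placed in random order, an update need only spread over about $\log N$ sensors. We also show that this much is necessary, since a large network contains small groups of sensors that are all ambiguous. On a $d$-dimensional torus the admissible gain per round thus increases from order $N^{-2/d}$ to order $(\log N)^{-2/d}$, and no further.

The closest idea in the literature is the effective number of neighbors of Vogels, Hendrikx and Jaggi [13], introduced for decentralized stochastic gradient descent on convex objectives. There the sampling noise is renewed at every step. Here it is frozen, it creates permanently expanding nodes, and exact convergence is required. The role of rare regions is familiar from Lifshitz tails of random Schrödinger operators [17].

Section II introduces the model and Section III the algorithm. Its limit behavior is characterized in Section IV. Section V treats the Bayesian model of [1], and Section VI removes the global contraction assumption. Conclusions are in Section VII, and the proofs are collected in the Appendix.

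## II. THE MODEL

### A. The network

The nodes form a connected undirected graph with $N\ge3$ vertices. At iteration $k$ they apply a matrix $P_k$ of one of two kinds.

- *Synchronous consensus:* $P_k=P$ is symmetric and stochastic, $P\succeq I/2$, and its off-diagonal entries are positive exactly on the edges.
- *Randomized gossip:* an edge $(i,j)$ is drawn with probability $p_{ij}>0$, independently of everything else, and $P_k=I-\frac12(e_i-e_j)(e_i-e_j)^\top$.

Put $L=I-\mathbb E P_k$. This is a weighted Laplacian with $0\preceq L\preceq I$. Let $\gamma$ be its smallest positive eigenvalue, so that the time constant of average consensus has order $1/\gamma$. Let $w$ be the minimum of $|L_{ij}|$ over the edges.

We call $1/w$ iterations a *round*. For bounded degrees and comparable edge weights, a node takes part on average in a bounded number of exchanges per round.

With $L^+$ denoting the pseudoinverse, set $\bar\varepsilon=1$ for synchronous consensus and

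$$\bar\varepsilon=\Big[\max_{\text{edges }(i,j)}(e_i-e_j)^\top L^+(e_i-e_j)\Big]^{-1}$$

for gossip. Since $L\succeq w(e_i-e_j)(e_i-e_j)^\top$ for every edge, we always have $w\le\bar\varepsilon\le1$.

The results are expressed through

$$n_j(t)=\frac1{[e^{-tL}]_{jj}},\qquad \Xi(t,a)=\sum_{j=1}^N e^{-a\,n_j(t)}.\tag{2}$$

Averaging independent data with the weights in row $j$ of $e^{-tL/2}$ divides their variance by $n_j(t)$. Thus $n_j(t)$ is the effective number of measurements available at node $j$.

### B. The alternating algorithm

Write $\Phi_i=H_i\circ G$ and $\bar\Phi=N^{-1}\sum_i\Phi_i$. Vector norms are Euclidean.

*Assumption 1 (smoothness):* The map $G$ is 1-Lipschitz from $\mathbb R^r$ into a convex set $\mathcal X\subseteq\mathbb R^s$. The maps $H_i:\mathcal X\to\mathbb R^r$ are $C^1$, with $\|DH_i\|\le K$ and $K\ge1$. There are $\nu$ points of $\mathcal X$ such that, for every $x\in\mathcal X$, one of them, $x'$, satisfies $\max_i\|DH_i(x)-DH_i(x')\|\le\mu/240$, with $\mu$ as below.

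For affine maps one can take $\nu=1$. If $\mathcal X$ is compact and the second derivatives are uniformly bounded, $\nu$ does not depend on $N$.

*Assumption 2 (centralized convergence):* For some $\hat x\in\mathbb R^r$ and $\mu\in(0,1]$,

$$|\bar\Phi(x)-\hat x|\le(1-\mu)|x-\hat x|\qquad\text{for all }x\in\mathbb R^r.$$

*Assumption 3 (random placement):* The $N$ maps are assigned to the nodes by a uniformly random permutation.

Assumption 2 concerns only the average map. Assumption 3 holds for i.i.d. or exchangeable measurements, conditionally on the unordered sample. We fix the constants

$$c_0=2^{-17}\mu^2/K^2,\qquad C_0=2\cdot9^{\,r+s}\nu,$$

which we have not tried to optimize.

## III. A DECENTRALIZED IMPLEMENTATION

Node $i$ stores its contribution $Y_i\in\mathbb R^r$ and its estimate $M_i\in\mathbb R^r$ of the average contribution. Initially $\sum_iM_i^{(0)}=\sum_iY_i^{(0)}$, for example $M^{(0)}=Y^{(0)}$. Given $\varepsilon,b\in(0,1]$, the nodes iterate

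$$\begin{aligned}
Y_i^{(k+1)}&=(1-\varepsilon)Y_i^{(k)}+\varepsilon\big[(1-b)M_i^{(k)}+b\,\Phi_i(M_i^{(k)})\big],\\
M^{(k+1)}&=P_k\big[M^{(k)}+Y^{(k+1)}-Y^{(k)}\big].
\end{aligned}\tag{3}$$

We call $\alpha=\varepsilon b$ the *gain*. The desired equilibrium is

$$\hat M_i=\hat x,\qquad \hat Y_i=(1-b)\hat x+b\,\Phi_i(\hat x).$$

For $b=1$, (3) is the scheme of [1, Section VII] with $\lambda=1-\varepsilon$, up to a shift of the time index. For $b<1$ it is the same scheme applied to relaxed maps.

*Remark:* Take synchronous consensus, $\varepsilon=1$ and $\Phi_i(x)=x-\nabla f_i(x)$. Then (3) is exact diffusion [7], or NIDS [8], with step size $b$. Assumption 2 holds if the average cost is $\mu$-strongly convex with a 1-Lipschitz gradient. The individual $f_i$ need not be convex.

## IV. THE LIMIT BEHAVIOR

### A. Convergence

*Theorem 1:* Let Assumptions 1–3 hold, and suppose that $\varepsilon\le\bar\varepsilon$ and $\alpha\le c_0$. With probability at least

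$$1-C_0\,\Xi(c_0/\alpha,\,c_0)$$

over the placement, the following holds for every admissible initial condition and every $k$:

$$\mathbb E\,|M^{(k)}-\hat M|^2\le2V_0\,e^{-k/\tau},\qquad \tau=17\Big(\frac b\gamma+\frac1{\mu\alpha}\Big).\tag{4}$$

The expectation is over the gossip schedule, and

$$V_0=|M^{(0)}-\hat M|^2+\frac\varepsilon\gamma\,|M^{(0)}-Y^{(0)}-\hat M+\hat Y|^2.$$

In particular, every $M_i^{(k)}$ converges to $\hat x$ almost surely. If moreover $\alpha\le c_0\gamma$, then (4) holds for every placement.

It is therefore enough that each node average a suitable multiple of $\log N$ measurements in $c_0/\alpha$ iterations. The time needed for this is bounded independently of the global shape of the graph.

*Lemma 2:* On every connected network, $n_j(t)\ge\min\{N/2,\sqrt{wt/8}\}$.

*Corollary 3:* Let Assumptions 1–3 hold, with $\varepsilon\le\bar\varepsilon$ and $c_0N\ge4\log N$. If

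$$\alpha\le\alpha_N:=\frac{c_0^3\,w}{32\log^2N},$$

then (4) holds with probability at least $1-C_0/N$. In particular:

1. The choice $b=1$, $\varepsilon=\alpha_N$ does not use $\gamma$, and gives
$$\tau=\frac{17}\gamma+\frac{544\log^2N}{\mu c_0^3\,w}.$$
2. If $\sqrt{\gamma w/\mu}\le\alpha_N$, the choice $\varepsilon=w$, $b=\sqrt{\gamma/(\mu w)}$ gives
$$\tau=\frac{34}{\sqrt{\mu\gamma w}}.$$

In the first case the coefficient of $1/\gamma$ depends on neither $\mu$ nor $K$. On large, slowly mixing networks, the entire nonlinear algorithm thus runs on the time scale of a single average.

In the second case, on a torus of side $n$, the time constant is $O(n/\sqrt\mu)$ rounds. For fixed $\mu$ this is the order of the time information needs to cross the network. Square-root rates are known for accelerated gossip and for methods designed for convex local costs [14]–[16]. Here such a rate comes from (3) itself, with expanding local maps and no gradient structure.

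### B. Instability

Let $r=1$ and $b=1$, and suppose that $\bar\Phi(\hat x)=\hat x$ and that the $\Phi_i$ are $C^1$ near $\hat x$.

*Assumption 4 (expanding nodes):* The slopes $h_i=\Phi_i'(\hat x)$ are nonnegative, and at least $qN$ of them are at least $1+\beta$, where $q,\beta\in(0,1]$.

We call the equilibrium *linearly unstable* if the expected Jacobian of one step of (3), on the invariant subspace $\sum_iM_i=\sum_iY_i$, has a real eigenvalue larger than one. For synchronous consensus this implies Lyapunov instability. For gossip it implies that the linearized iteration diverges in mean, and hence in mean square, from some initial condition.

*Theorem 4:* Let Assumptions 3 and 4 hold, with $r=b=1$. On every network, the equilibrium is linearly unstable with probability at least

$$1-e^{\,1-\Xi(t_1,a_1)}-e^{-qN/6},\qquad t_1=\frac{25\log\lceil\log N\rceil}{\beta^2\varepsilon},\quad a_1=8\log\frac5q .$$

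Moreover, if $q\ge1/2$ and $\varepsilon>12\gamma/\beta^2$, some placement is linearly unstable.

The same sum (2) governs both theorems. A small value gives convergence and a large value gives instability. The arguments of $\Xi$ differ only by constants and a factor $\log\log N$.

The last assertion applies, for instance, to linear maps with slope $3/2$ on half of the nodes and slope $0$ on the rest. So, on every graph, the spectral gap is the correct threshold for the worst data and placement.

### C. Tori

On grids the factor $\log\log N$ disappears.

*Corollary 5:* Consider the torus $(\mathbb Z/n\mathbb Z)^d$ with equal edge weights, and let $r=b=1$. Suppose that Assumptions 1–4 hold with constants independent of $N=n^d$. There are $c,C>0$ such that, with probability tending to one:

- (4) holds if $\varepsilon\le c\,w(\log N)^{-2/d}$;
- the equilibrium is linearly unstable if $\varepsilon\ge C\,w(\log N)^{-2/d}$.

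## V. BAYESIAN MODELING AND EM

Consider the model of [1],

$$y_i=\theta+T_i+v_i,$$

where the $T_i$ are Bernoulli with parameter $p$, the $v_i$ are $\mathcal N(0,\sigma^2)$, and all are independent. Suppose that $p$ and $\sigma$ are known and that $\theta$ is interior to a known compact interval $\mathcal X$. Then EM has the form (1), with $G$ the projection onto $\mathcal X$ and

$$H_i(x)=y_i-\psi(y_i-x),\qquad \psi(u)=\Big[1+\frac{1-p}{p}\,e^{(1/2-u)/\sigma^2}\Big]^{-1}.$$

The slope $H_i'(x)=\psi'(y_i-x)$ ranges over $(0,1/(4\sigma^2)]$. Since $\psi'$ integrates to one, the expected slope is at most the maximum of the density of $y_i$.

Take $p=\sigma=0.3$, the values simulated in [1]. Bounding the density separately on the two sides of $\theta+0.3$ shows that it is below $0.97$. By the uniform law of large numbers, with probability tending to one, Assumption 2 holds with $\mu=0.02$. The fixed point $\hat x$ is then the maximum likelihood (ML) estimate over $\mathcal X$, and it tends to $\theta$ in probability.

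On the other hand, $1/(4\sigma^2)>2$, so Assumption 4 holds with $\beta=1$ and some $q>0$. Both parts of Corollary 5 apply. In particular, every fixed gain per round makes the ML equilibrium linearly unstable on sufficiently large tori, with high probability, while a logarithmic reduction of the gain restores convergence.

## VI. GENERALIZATION

With several classes and unknown offsets, EM is not a global contraction. We handle such cases by adding two local operations to (3).

Let $y_1,\dots,y_N$ be i.i.d., and let the local maps be $\Phi(\cdot,y_i)$, defined on an open set $\mathcal U\subseteq\mathbb R^r$.

*Assumption 5:* The map $\Phi$ is $C^2$ in $x$. On each compact subset of $\mathcal U$, its first two derivatives are bounded uniformly in $y$. For each $x$, the vector $\Phi(x,y_1)$ is sub-Gaussian. Starting from a given $x_0$, the iterates $x_l$ of $\Phi_\infty=\mathbb E\,\Phi(\cdot,y_1)$ stay in $\mathcal U$ and converge to a point $x_*\in\mathcal U$, where $D\Phi_\infty$ has spectral radius below one.

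The procedure has two stages.

1. *Warm-up.* All nodes start at $x_0$. They repeat the following $n_0$ times: apply the local map, then perform $\lceil\log^8N/w\rceil$ consensus iterations. Let $c_i$ be the resulting state of node $i$.
2. *Tracking.* Run (3) from $M_i=Y_i=c_i$, with $\Phi_i=\Phi(G_i(\cdot),y_i)$. Here $G_i$ is the projection onto the ball of center $c_i$ and radius $R$.

*Theorem 6:* Under Assumption 5 there are positive constants $n_0,R,\mu,c$, independent of $N$ and of the network, with the following property. Let $\varepsilon\le\bar\varepsilon$ and $\alpha\le c\,w/\log^2N$. With probability tending to one over the data and the warm-up, uniformly over networks:

- the centralized map has a unique fixed point $\hat x$ within distance $3R$ of $x_*$;
- the tracking stage satisfies (4) in a fixed Euclidean norm, so that all nodes converge to $\hat x$ almost surely.

We use a recent result [21, Theorem 3.6]: for a scalar Gaussian mixture with known common variance, population EM with free weights and the correct number of components converges to the true density from every initialization with positive weights and distinct means.

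*Corollary 7:* Let the $y_i$ be i.i.d. with law $\sum_{l=1}^Jp_l\,\mathcal N(a_l,\sigma^2)$. Suppose that $J$ and $\sigma$ are known, while the positive weights $p_l$ and the distinct levels $a_l$ are unknown. For every initialization with positive weights and distinct means, Theorem 6 applies to EM. With probability tending to one, its limit $\hat x$ is the centralized ML estimate, up to relabeling. The constants depend on the mixture and the initialization.

Each sensor's posterior class probabilities then converge to those computed from the centralized ML estimate.

## VII. CONCLUSIONS

For smooth contractive alternating algorithms with randomly placed data, the damping of the scheme of [1] is determined by neighborhoods of about $\log N$ nodes. The spectral gap affects the final speed, but it need not limit the gain.

Three questions remain open. The results do not cover hard class decisions, which are discontinuous. We do not know on which graphs the two additions of Section VI can be dropped. Finally, for gossip we have proved instability of the linearization in mean, but not almost sure failure of the nonlinear iteration.

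## APPENDIX

Matrices of size $N$ act on the node index of vectors in $(\mathbb R^r)^N$. We write

$$|v|_B^2=\langle v,Bv\rangle,\qquad Q(v)=|v|_L^2,\qquad \|v\|^2=|v|^2+Q(v)/\alpha .$$

Define

$$\Delta_i(x)=\Phi_i(\hat x+x)-\Phi_i(\hat x)-\bar\Phi(\hat x+x)+\hat x .$$

Each $\Delta_i$ is $2K$-Lipschitz and vanishes at zero. These maps are not small. The first two lemmas show that they are small when tested against vectors that vary slowly over the graph.

*Lemma A.1:* Let $S=e^{-tL/2}$. Under Assumptions 1–3, with probability at least $1-C_0\Xi(t,c_0)$,

$$\Big|\sum_iS_{ji}\Delta_i(x)\Big|\le\frac\mu{60}|x|\qquad\text{for all }j\text{ and }x.\tag{5}$$

*Proof.* Row $j$ of $S$ is a probability vector with squared norm $1/n_j(t)$. Order its entries as $s_1\ge\dots\ge s_N$.

Let $\xi_1,\dots,\xi_N\in[-K,K]$, let $\pi$ be a uniform permutation, and reveal $\pi(1),\pi(2),\dots$ in order. Two possible values of $\pi(i)$ can be coupled by a transposition with a later position. This changes $\sum_ls_l\xi_{\pi(l)}$ by at most $2Ks_i$. By the Azuma–Hoeffding inequality, that sum deviates from its mean by more than $\mu/240$ with probability at most

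$$2\exp\Big(-\frac{(\mu/240)^2\,n_j(t)}{2K^2}\Big)\le2e^{-c_0n_j(t)}.$$

Apply this to the numbers $u^\top DH_i(x')u'$. Here $x'$ ranges over the $\nu$ points of Assumption 1, and $u,u'$ range over $1/4$-nets of the unit spheres, of sizes at most $9^r$ and $9^s$. An operator norm is at most twice the maximum over these nets.

After a union bound, the matrix $\sum_i(S_{ji}-1/N)DH_i$ has norm at most $\mu/120$ at the $\nu$ points, for every $j$. Its norm is therefore at most $\mu/60$ throughout $\mathcal X$. Integrating along the segment from $G(\hat x)$ to $G(\hat x+x)$ gives (5). ∎

*Lemma A.2:* Let $S$ be a symmetric stochastic matrix satisfying (5) and $I-S\preceq(t/2)L$, where $t\alpha\le2c_0$. Then, for all $v$ and $m$,

$$\Big|\sum_i\langle v_i,\Delta_i(m_i)\rangle\Big|\le\frac\mu{30}\|v\|\,\|m\|.$$

*Proof.* The sum equals

$$\sum_{i,j}S_{ji}\Big[\langle v_i-v_j,\Delta_i(m_i)\rangle+\langle v_j,\Delta_i(m_i)-\Delta_i(m_j)\rangle+\langle v_j,\Delta_i(m_j)\rangle\Big].$$

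We have $\sum_{i,j}S_{ji}|v_i-v_j|^2=2|v|^2_{I-S}\le tQ(v)$, and likewise for $m$. Apply Cauchy–Schwarz to the first two terms and (5) to the third. The absolute value of the sum is at most

$$2K\sqrt t\,\Big(\sqrt{Q(v)}\,|m|+|v|\sqrt{Q(m)}\Big)+\frac\mu{60}|v||m|\le\Big(2K\sqrt{t\alpha}+\frac\mu{60}\Big)\|v\|\,\|m\|.$$

Finally, $2K\sqrt{t\alpha}\le\mu/128$. ∎

The next lemma holds for a fixed placement. Its Lyapunov function combines a standard primal–dual energy, as in [8], [18], with a filtered cross term of the kind used in hypocoercivity [19]. The control of the gossip noise through effective resistances follows [15], [16].

*Lemma A.3:* Let $\Phi_1,\dots,\Phi_N$ be $K$-Lipschitz maps whose average fixes $\hat x$, and put

$$g(m)_i=m_i-\Phi_i(\hat x+m_i)+\Phi_i(\hat x).$$

Suppose that for every $m$ we can write $g(m)=\bar g-\Delta$, where

$$|m-\bar g|\le(1-\mu)|m|,\qquad |\langle v,\Delta\rangle|\le\frac\mu{20}\|v\|\,\|m\|\quad\text{for all }v.\tag{6}$$

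If $\varepsilon\le\bar\varepsilon$ and $\alpha\le c_0$, then (4) holds.

*Proof.* Put $m=M-\hat M$ and $z=\varepsilon(M-Y-\hat M+\hat Y)$, and abbreviate $g=g(m)$. One step of (3) becomes

$$u=m+z-\alpha g,\qquad \xi=(I-P_k)u,\qquad m^+=u-\xi,\qquad z^+=z-\varepsilon\xi.\tag{7}$$

Throughout, $\sum_iz_i=0$ and $|g|\le2K|m|$. Expectations below are conditional on the current state, so $\mathbb E\xi=Lu$.

*The energy.* We first claim that

$$\mathbb E\big[|m^+|^2+\varepsilon|\xi|^2_{L^+}\big]\le|u|^2-\tfrac12Q(u).\tag{8}$$

For synchronous consensus, $L\preceq I/2$ gives $|Pu|^2\le|u|^2-\frac32Q(u)$, while $|\xi|^2_{L^+}=Q(u)$. For gossip, $P_k$ is an orthogonal projection, so $\mathbb E|m^+|^2=|u|^2-Q(u)$. The definition of $\bar\varepsilon$ gives $\mathbb E|\xi|^2_{L^+}\le Q(u)/(2\bar\varepsilon)$. This proves (8) in both cases.

Let $V_1=|m|^2+|z|^2_{L^+}/\varepsilon$. We have $\langle z,L^+Lu\rangle=\langle z,u\rangle$ and $|u|^2-2\langle z,u\rangle=|m-\alpha g|^2-|z|^2$. Hence

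$$\mathbb EV_1^+-V_1\le-2\alpha\langle m,g\rangle+\alpha^2|g|^2-|z|^2-\tfrac12Q(u).\tag{9}$$

*The cross term.* Set

$$\omega=\mu\alpha^2/\varepsilon\le\alpha,\qquad F=(I+L/\omega)^{-1},\qquad W=\langle m,Fz\rangle/\alpha .$$

Note that $LF\preceq\omega I$. Dropping the nonnegative term $\varepsilon\,\mathbb E|\xi|_F^2$, we obtain from (7)

$$\alpha(\mathbb EW^+-W)\ge|z|_F^2-\alpha\langle g,Fz\rangle-\langle Lu,Fz\rangle-\varepsilon\langle u,LFu\rangle .$$

The three subtracted terms satisfy

$$\begin{aligned}
\alpha\langle g,Fz\rangle&\le\alpha^2|g|_F^2+\tfrac14|z|_F^2,\\
\langle Lu,Fz\rangle&\le\omega Q(u)+\tfrac14|z|_F^2,\\
\varepsilon\langle u,LFu\rangle&\le\mu\alpha^2|u|^2\le\mu\alpha^2\big(3|m|^2+2|z|^2\big),
\end{aligned}$$

where the last inequality uses $\alpha\le c_0$. Therefore

$$\mathbb EW^+-W\ge\frac{|z|_F^2}{2\alpha}-\alpha|g|_F^2-Q(u)-3\mu\alpha|m|^2-|z|^2.\tag{10}$$

*Combination.* Let $V=V_1-W/8$. Since $m=u-z+\alpha g$ and $L\preceq I$,

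$$Q(m)\le3\big(Q(u)+|z|^2+\alpha^2|g|^2\big).$$

Together with (9) and (10), this gives

$$\mathbb EV^+-V\le\alpha\Big[-2\langle m,g\rangle+\tfrac18|g|_F^2\Big]+\tfrac{11}8\alpha^2|g|^2+\tfrac38\mu\alpha|m|^2-\tfrac18Q(m)-\frac{|z|_F^2}{16\alpha}.$$

The first condition in (6) implies $2\langle m,\bar g\rangle\ge\mu|m|^2+|\bar g|^2$. In the second, take $v=(I+L/\alpha)^{-1}\Delta$. Since $F\preceq(I+L/\alpha)^{-1}$, we get $|\Delta|_F\le(\mu/20)\|m\|$. The square bracket is thus at most

$$-\mu|m|^2-|\bar g|^2+\frac\mu{10}\|m\|^2+\frac14|\bar g|^2+\frac{\mu^2}{1600}\|m\|^2\le-\mu|m|^2+\frac\mu8\|m\|^2 .$$

Also $\frac{11}8\alpha^2|g|^2\le\frac18\mu\alpha|m|^2$, because $\alpha\le\mu/(44K^2)$. We conclude that

$$\mathbb EV^+-V\le-\frac1{16}\Big(\mu\alpha|m|^2+\frac{|z|_F^2}\alpha\Big).\tag{11}$$

On vectors with zero sum,

$$F\preceq\omega L^+,\qquad L^+\preceq(1/\gamma+1/\omega)F.$$

The first inequality gives $|W|\le V_1/2$, so $\frac{15}{16}V_1\le V\le\frac{17}{16}V_1$. The second gives

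$$V_1\le\Big(\frac b\gamma+\frac1{\mu\alpha}\Big)\Big(\mu\alpha|m|^2+\frac{|z|_F^2}\alpha\Big).$$

By (11), $\mathbb EV^+\le(1-1/\tau)V$. Initially $V_1\le V_0$, and (4) follows. ∎

*Proof of Theorem 1.* Take $t=c_0/\alpha$ and $S=e^{-tL/2}$, so that $I-S\preceq(t/2)L$. Put $\bar g_i=m_i-\bar\Phi(\hat x+m_i)+\hat x$. Assumption 2 gives the first condition in (6). Lemmas A.1 and A.2 give the second, with the stated probability. Lemma A.3 now proves (4). Almost sure convergence follows because the bound is summable in $k$.

If $\alpha\le c_0\gamma$, take instead $S_{ji}=1/N$ and $t=2/\gamma$. The left side of (5) then vanishes for every placement. ∎

*Proof of Lemma 2.* Let $f=e^{-tL}e_j$ and $n=n_j(t)$. Then $f$ is a probability vector with $f_j=1/n$. Since $xe^{-2tx}\le e^{-tx}/t$ for $x\ge0$, we have $Q(f)\le1/(nt)$.

Fewer than $2n$ nodes satisfy $f_i>1/(2n)$. If $n\le N/2$, some simple path with fewer than $2n$ edges therefore leads from $j$ to a node where $f_i\le1/(2n)$. Cauchy–Schwarz along this path gives

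$$\frac1{4n^2}\le\frac{2n\,Q(f)}w\le\frac2{wt}.\qquad∎$$

*Proof of Corollary 3.* Lemma 2 gives $c_0\,n_j(c_0/\alpha)\ge2\log N$ for every $j$, so $\Xi(c_0/\alpha,c_0)\le1/N$. Both choices of parameters satisfy $\varepsilon\le w\le\bar\varepsilon$, $b\le1$ and $\alpha\le\alpha_N$. Substitute them in (4). ∎

For the converse, call a node *steep* if $h_i\ge1+\beta$.

*Lemma A.4:* In the setting of Section IV-B, suppose that a nonzero vector $v$, supported on steep nodes, satisfies $Q(v)<\beta^2\varepsilon|v|^2/12$. Then the equilibrium is linearly unstable.

*Proof.* Let $A=\operatorname{diag}(1-\varepsilon+\varepsilon h_i)\succeq0$. By (7), the expected linearization is

$$u=Am+z,\qquad m^+=(I-L)u,\qquad z^+=z-\varepsilon Lu.$$

For $\rho>0$ define the symmetric matrix

$$B_\rho=\frac{(I-L)(I+\varepsilon L/\rho)^{-1}}{1+\rho}\ \succeq\ \frac{I-(1+\varepsilon/\rho)L}{1+\rho}.$$

At $\rho=\beta\varepsilon/2$ we have $1+\varepsilon/\rho\le3/\beta$. The Rayleigh quotient of $A^{1/2}B_\rho A^{1/2}$ at $A^{-1/2}v$, with the inverse taken on the support of $v$, therefore exceeds

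$$\frac{(1+\beta\varepsilon)(1-\beta\varepsilon/4)}{1+\beta\varepsilon/2}\ge1 .$$

Since $B_\rho\to0$ as $\rho\to\infty$, the largest eigenvalue equals one at some $\rho>\beta\varepsilon/2$. For this $\rho$ there is $f\ne0$ with $AB_\rho f=f$. Put

$$u=(I+\varepsilon L/\rho)^{-1}f,\qquad m=B_\rho f,\qquad z=-\varepsilon Lu/\rho .$$

Then $Am+z=u$, $\sum_iz_i=0$, $m\neq0$, and $(m^+,z^+)=(1+\rho)(m,z)$. ∎

*Proof of Theorem 4.* Write $t=t_1$, $n_j=n_j(t)$ and $\bar n=\lceil\log N\rceil$. We obtain test vectors by the truncation used in spectral profile estimates [20].

Let $f^j=e^{-tL/2}e_j$, so that $|f^j|^2=1/n_j$. The function $t\mapsto\log[e^{-tL}]_{jj}$ is convex and vanishes at zero. Its derivative is $-Q(f^j)/|f^j|^2$. Hence $Q(f^j)/|f^j|^2\le(\log n_j)/t$.

Let $v^j=(f^j-1/(4n_j))_+$, and let $U_j$ be its support. Since $f^j$ is a probability vector,

$$|U_j|\le4n_j,\qquad |v^j|^2\ge|f^j|^2/2,\qquad Q(v^j)\le Q(f^j).$$

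If $n_j\le\bar n$, it follows that $Q(v^j)/|v^j|^2\le2\beta^2\varepsilon/25$. By Lemma A.4, it suffices that one such $U_j$ consist of steep nodes.

For an integer $n\le\bar n$, let $N_n$ be the number of nodes with $n_j\le n$. Because $\sum_jf^j_i=1$, each node $i$ belongs to at most $4n$ of the corresponding sets $U_j$. A greedy selection gives at least $N_n/(16n^2)$ disjoint sets.

Mark each node independently with probability $q/2$. Except with probability $e^{-qN/6}$, at most $qN$ nodes are marked. In that case, a uniform completion couples the marked set with a uniformly placed steep set containing it. The probability that none of the disjoint sets is fully marked is at most $e^{-\Gamma_n}$, where

$$\Gamma_n=\frac{N_n\,(q/2)^{4n}}{16n^2}.$$

It remains to choose $n$. The nodes with $n_j>\bar n$ contribute at most one to $\Xi(t,a_1)$. For the others, $n_j\ge\lceil n_j\rceil/2$. The choice of $a_1$ ensures that $e^{-a_1n/2}\le2^{-n}(q/2)^{4n}/(16n^2)$. Consequently,

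$$\Xi(t,a_1)-1\le\sum_{n\le\bar n}N_ne^{-a_1n/2}\le\max_{n\le\bar n}\Gamma_n ,$$

which proves the first assertion.

For the second, take an eigenvector $f$ of $L$ with eigenvalue $\gamma$. Choose its sign so that $v=f_+$ is supported on at most $N/2$ nodes. Then $Q(v)\le\langle v,Lf\rangle=\gamma|v|^2$. Place steep maps on this support and apply Lemma A.4. ∎

*Proof of Corollary 5.* The heat kernel of the torus is a product of heat kernels of cycles. Applying Lemma 2 to each factor gives $n_j(t)\ge\min\{n/2,\sqrt{wt/8}\}^d$. For small $c$ and large $N$ we obtain $\Xi(c_0/\varepsilon,c_0)\le1/N$, and Theorem 1 applies.

For the converse, take $\lfloor n/\ell\rfloor^d$ disjoint cubes of side $\ell=\lfloor c'(\log N)^{1/d}\rfloor$, with $c'$ chosen so that $(q/2)^{\ell^d}\ge N^{-1/2}$. By the marking argument above, one of them consists of steep nodes with probability tending to one. The vector $v(i)=\prod_{l=1}^d\sin(\pi i_l/(\ell+1))$ on that cube satisfies $Q(v)\le d\pi^2w|v|^2/\ell^2$. Lemma A.4 applies when $C$ is large. ∎

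*Proof of Theorem 6.* We proceed in three steps.

*Local contraction.* Choose $\mu>0$ and a Euclidean norm $|\cdot|_*$ in which $D\Phi_\infty(x_*)$ has norm at most $1-3\mu$. Choose $R$ so that the closed ball $\mathcal X$ of center $x_*$ and radius $3R$, in the original norm, lies in $\mathcal U$, and $\|D\Phi_\infty\|_*\le1-2\mu$ on it.

By the uniform law of large numbers, with probability tending to one the centralized map is $(1-\mu)$-Lipschitz on $\mathcal X$ in the norm $|\cdot|_*$. Its value at $x_*$ tends to $x_*$, so it maps any fixed small $|\cdot|_*$-ball about $x_*$ into itself. It therefore has a unique fixed point $\hat x\in\mathcal X$, and $\hat x\to x_*$ in probability.

Let $G$ be the projection onto the ball of center $\hat x$ and radius $R$. It moves points radially toward $\hat x$, so $|G(x)-\hat x|_*\le|x-\hat x|_*$. Put $H_i=\Phi(\cdot,y_i)$. After a linear change of coordinates, which commutes with (3), and a rescaling of $\mathcal X$, Assumptions 1 and 2 hold with constants independent of $N$.

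Both $G$ and $\hat x$ depend only on the unordered sample, so Assumption 3 holds conditionally on it. For small $c$, Lemmas 2, A.1 and A.2 give (6) for the maps $H_i\circ G$, with $\mu/30$ in place of $\mu/20$, with probability tending to one.

*Warm-up.* Put $t=\log^6N/w$ and $n=(\log^3N)/3$. For large $N$, Lemma 2 bounds the diagonal of $e^{-tL}$ by $1/n$. This matrix is positive semidefinite, so all its entries obey the same bound. Thus every probability vector $v$ satisfies

$$|v|^2\le1/n+tQ(v).$$

In both communication models we also have $|v|^2/4\le|P_kv|^2\le|v|^2$ and $\mathbb E|P_kv|^2\le|v|^2-Q(v)$. Along $v_{k+1}=P_kv_k$, the expectation of

$$\big(|v_k|^2-1/n\big)\,\mathbf 1\{|v_k|^2\ge4/n\}$$

therefore contracts by a factor $1-1/t$ at each step. After $\lceil t\log^2N\rceil$ steps, $|v_k|^2<4/n$ except with probability $ne^{-\log^2N}$.

The $P_k$ are symmetric and i.i.d., so this estimate also applies to each row of their product. With probability tending to one, every row of every warm-up product has squared norm below $4/n$.

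These products are independent of the data. By sub-Gaussian concentration and a union bound, all the corresponding weighted averages of the $\Phi(x_l,y_i)$ lie within $(\log N)^{-1/2}$ of $x_{l+1}$, with probability tending to one. The local maps are uniformly Lipschitz near each $x_l$. Induction on $l$ gives $\max_i|c_i-x_{n_0}|\to0$ in probability, for every fixed $n_0$.

*Tracking.* Fix $\delta\in(0,1/2]$ and choose $n_0$ so that $|x_{n_0}-x_*|\le\delta R/2$. With probability tending to one, $|c_i-\hat x|\le\delta R$ for all $i$, and all the projections take values in $\mathcal X$.

Then $|G_i(x)-G(x)|\le2\delta R$ for every $x$, and the difference vanishes when $|x-\hat x|\le R/2$. Hence

$$|G_i(x)-G(x)|\le4\delta|x-\hat x|.$$

Replacing $G$ by $G_i$ preserves the equilibrium and the Lipschitz bounds. It adds to $\Delta$ a vector of norm at most $C\delta|m|$, where $C$ does not depend on $\delta$ or $N$. Choose $\delta$ so that $C\delta\le\mu/60$. Then (6) holds for the maps actually used, and Lemma A.3 concludes the proof. ∎

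*Proof of Corollary 7.* Use the coordinates $x=(p_1,\dots,p_{J-1},p_1a_1,\dots,p_Ja_J)$. Let $\mathcal U$ be the set where the weights are positive and the means distinct. If $\psi_l(y)$ is the posterior probability of class $l$, the local EM map is

$$\Phi(x,y)=\big(\psi_1,\dots,\psi_{J-1},\,y\psi_1,\dots,y\psi_J\big).$$

Its norm is at most $1+|y|$, so it is sub-Gaussian. On compact subsets of $\mathcal U$, its first two derivatives are bounded by a polynomial in $|y|$ times $1-\max_l\psi_l(y)$. The last factor decays exponentially because the means are distinct, so these derivatives are bounded.

Population EM preserves $\mathcal U$. Indeed, the new weights are positive, and the new mean of class $l$ is the mean of a common density tilted by $e^{a_ly/\sigma^2}$, which is strictly increasing in $a_l$.

At the true parameter, the Jacobian of population EM is $I-\mathcal I_c^{-1}\mathcal I_o$, where $\mathcal I_o\preceq\mathcal I_c$ are the observed-data and complete-data Fisher matrices [3]. The $J$ Gaussian densities and their first derivatives are linearly independent, so $\mathcal I_o\succ0$. The eigenvalues of the Jacobian therefore lie in $[0,1)$.

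By [21] and identifiability, the population iterates approach the set of relabelings of the true parameter. Each relabeling is locally attracting, so the iterates converge to one of them. This verifies Assumption 5.

Finally, in a Gaussian location mixture with known variance, the ML estimate of the mixing distribution is weakly consistent [22]. Since the truth has exactly $J$ atoms, a relabeling of the ML parameter lies in the interior of $\mathcal X$ with probability tending to one. It is a fixed point of EM, and so it equals $\hat x$. ∎

## REFERENCES

[1] A. Chiuso, F. Fagnani, L. Schenato, and S. Zampieri, "Gossip algorithms for simultaneous distributed estimation and classification in sensor networks," *IEEE J. Sel. Topics Signal Process.*, vol. 5, pp. 691–706, 2011.

[2] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah, "Randomized gossip algorithms," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

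[3] A. P. Dempster, N. M. Laird, and D. B. Rubin, "Maximum likelihood from incomplete data via the EM algorithm," *J. Roy. Statist. Soc. B*, vol. 39, 1977.

[4] F. Fagnani, S. M. Fosson, and C. Ravazzi, "A distributed classification/estimation algorithm for sensor networks," *SIAM J. Control Optim.*, vol. 52, 2014.

[5] W. Shi, Q. Ling, G. Wu, and W. Yin, "EXTRA: An exact first-order algorithm for decentralized consensus optimization," *SIAM J. Optim.*, vol. 25, 2015.

[6] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, 2017.

[7] K. Yuan, B. Ying, X. Zhao, and A. H. Sayed, "Exact diffusion for distributed optimization and learning, Part I," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[8] Z. Li, W. Shi, and M. Yan, "A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates," *IEEE Trans. Signal Process.*, vol. 67, 2019.

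[9] S. A. Alghunaim and K. Yuan, "A unified and refined convergence analysis for non-convex decentralized learning," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[10] X. Li, M. Meng, and L. Xie, "DOT and DOP: Linearly convergent algorithms for finding fixed points of multiagent operators," *IEEE Trans. Autom. Control*, 2024.

[11] Y. Sun, G. Scutari, and A. Daneshmand, "Distributed optimization based on gradient tracking revisited: Enhancing convergence rate via surrogation," *SIAM J. Optim.*, vol. 32, 2022.

[12] O. Shamir, "Without-replacement sampling for stochastic gradient methods," in *Proc. NeurIPS*, 2016.

[13] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," in *Proc. NeurIPS*, 2022.

[14] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," in *Proc. ICML*, 2017.

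[15] M. Even *et al.*, "Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms," in *Proc. NeurIPS*, 2021.

[16] A. Nabli and E. Oyallon, "DADAO: Decoupled accelerated decentralized asynchronous optimization," in *Proc. ICML*, 2023.

[17] A.-S. Sznitman, *Brownian Motion, Obstacles and Random Media*. Springer, 1998.

[18] K. Mishchenko, G. Malinovsky, S. Stich, and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!," in *Proc. ICML*, 2022.

[19] J. Dolbeault, C. Mouhot, and C. Schmeiser, "Hypocoercivity for linear kinetic equations conserving mass," *Trans. Amer. Math. Soc.*, vol. 367, 2015.

[20] S. Goel, R. Montenegro, and P. Tetali, "Mixing time bounds via the spectral profile," *Electron. J. Probab.*, vol. 11, 2006.

[21] "Global convergence of EM for univariate Gaussian mixtures with free weights," preprint, arXiv:2612.34252, 2026.

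[22] J. Kiefer and J. Wolfowitz, "Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters," *Ann. Math. Statist.*, vol. 27, 1956.
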